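# How Large a Step Survives the Swap? The Exact Stability Threshold of Parallel Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel federated learning (PFL) hides the cost of aggregation by broadcasting a stale model, so each averaged local update is applied one round late. We ask how large a server step this swap tolerates when devices take many local steps. For convex $L$-smooth losses, $K\ge50$ local steps of size $1/L$ and any delay, we determine the threshold exactly. Below it, every run converges. Above it, two strongly convex devices in $\mathbb R^5$ can keep the model circling forever. For a delay of one round, the threshold is $\frac13\big(1+(1+o(1))(\pi/K)^{2/3}\big)$, whereas quadratic losses suggest the value $1$. The instability result holds for all $K\ge2$, so the unit step of PFL is already unsafe with two local steps. The exact characterization extends to linear server optimizers and to all smaller local step sizes, once the local work per round is large.

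## 1. Introduction

In federated learning (FL), devices train on private data and a server combines their updates (McMahan et al., 2017). The two sides normally take turns. Zhang et al. (2023) let them work simultaneously by broadcasting before aggregating, which can halve the duration of a round. Their synchronous method, SPFL, adds the resulting stale update to the global model with weight one.

Their analysis treats one small gradient step per round, while their experiments use up to 15 local epochs. Two effects interact in the latter regime:

**– Large stale updates.** Long local training moves the model far, so the delay is no longer a small perturbation.

**– Rotation.** With several local steps, the averaged update need not be a gradient field (Charles & Rush, 2022). It can rotate the model around the solution, and a delay amplifies rotation. Quadratic losses never show this effect.

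We therefore ask: *for a given amount of local training, which server steps make the swap converge on all convex problems?*

The best bounds we know are far apart. Consider a delay of $\tau$ rounds and local steps of size $1/L$. Quadratics show that the server step $\alpha$ cannot exceed $2\sin\frac{\pi}{4\tau+2}$ (Levin & May, 1976). Asynchronous fixed-point theory (Peng et al., 2016), combined with the averagedness of local training (Malinovsky et al., 2020), shows that $\alpha<\frac{K+1}{K(2\tau+1)}$ suffices. For SPFL with large $K$, these differ by a factor of nearly three.

Other overlapped methods correct the delay on the device and follow a different recursion (Zhu et al., 2021; Maziane et al., 2026). Gürbüzbalaban et al. (2026) analyze delayed momentum without local steps. Kale et al. (2025) had to lower the outer learning rate fourfold to stabilize delayed updates in language-model training, and they ask for a convergence theory.

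We close the gap when the local work is large:

**– Exact threshold.** For $K\ge50$ and every delay, an explicit number separates global convergence from persistent oscillation.

**– Linearization decides.** For every linear server rule and enough local work, the worst linearized round determines the threshold for all nonlinear convex problems. Such a principle fails in general, for example for the heavy-ball method (Lessard et al., 2016).

**– Cost of the swap.** From $K=11$ on, every safe SPFL step loses more progress on slowly converging directions than the shorter rounds recover.

The proofs use the multipliers of Zames & Falb (1968), in noncausal form (see Freeman, 2018), and a continuation argument in the manner of Megretski & Rantzer (1997). The new ingredient is a separate multiplier for each local step, chosen so that the estimate is tight at the critical frequency.

## 2. Methodology

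Device $i\in\{1,\dots,N\}$ has a loss $F^{(i)}:\mathbb R^d\to\mathbb R$ and takes $K$ gradient steps of size $\gamma$ per round. Define the FedAvg map and its residual by

$$
\mathcal T(\omega)=\frac1N\sum_{i=1}^N\big(I-\gamma\nabla F^{(i)}\big)^K(\omega),\qquad R(\omega)=\omega-\mathcal T(\omega). \tag{1}
$$

### 2.1. Parallel Federated Learning with a Server Step

#### 2.1.1. Synchronous PFL

With server step $\alpha>0$ and delay $\tau\ge1$, the global model follows

$$
\omega_{t+1}=\omega_t-\alpha R(\omega_{t-\tau}). \tag{2}
$$

SPFL is the case $\tau=1$, $\alpha=1$.

#### 2.1.2. General Server Rules

A *linear server rule* is a real, exponentially decaying sequence $g=(g_j)_{j\ge0}$ with $\sum_jg_j=1$. It updates

$$
\omega_{t+1}=\omega_t-\alpha\sum_{j\ge0}g_jR(\omega_{t-j}). \tag{3}
$$

This covers (2), as well as heavy-ball and Nesterov server momentum with or without delay. A run starts from any bounded history $(\omega_t)_{t\le0}$. For SPFL this amounts to two initial models, as in Zhang et al. (2023).

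### 2.2. Convergence Analysis

We assume the following.

- **Convexity and smoothness:** each $F^{(i)}$ is convex and $L$-smooth.
- **Local step:** $h=\gamma L\in(0,1]$. The class with $h=1$ contains all the others.
- **Solvability:** $\mathcal T$ has a fixed point $\omega^\star$.

The fixed points of $\mathcal T$ are the limits of FedAvg. They need not minimize the average loss.

**Definition 1 (Safe Step)** *Given $K,h,g$, a step $\alpha$ is safe if every run of (3) converges to a fixed point of $\mathcal T$, for all $N$, $d$ and all losses satisfying the assumptions.*

For a frequency $\xi\in[0,\pi]$, put $z=e^{\mathrm i\xi}$ and

$$
G=\sum_jg_jz^{-j},\qquad \Lambda_\alpha=1+\frac{z-1}{\alpha G},\qquad D=-2\operatorname{Re}\frac{G}{z-1}=\sum_jg_j\frac{\sin((j+\frac12)\xi)}{\sin(\xi/2)}.
$$

Here $\Lambda_\alpha$ is defined where $G\ne0$, and $D$ extends continuously to $\xi=0$. If $\mathcal T$ acts as multiplication by $\Lambda_\alpha(\xi)$, then $z^t$ solves (3). We also have

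$$
1-|\Lambda_\alpha|^2=|\Lambda_\alpha-1|^2(\alpha D-1). \tag{4}
$$

**Definition 2 (Spectral Threshold)** *Let $\mathcal B$ be the set of numbers $\langle A_K\cdots A_1v,v\rangle$, where $v$ is a complex unit vector and the $A_k$ are Hermitian matrices with spectra in $[1-h,1]$. Set*

$$
\alpha^\star=\inf\{\alpha>0:\ \Lambda_\alpha(\xi)\in\mathcal B\text{ for some }\xi\in(0,\pi]\}.
$$

The Jacobian of one device's local training is such a product.

**– Analysis for Synchronous PFL.** For $h=1$ the threshold is explicit.

**Proposition 3 (Spectral Region)** *Let $h=1$, $K\ge2$ and $n=K+1$. Then $\mathcal B$ is the convex region bounded by*

$$
\lambda_\theta=\left(\frac{\cos(\pi/n)}{\cos((\theta-\pi)/n)}\right)^{n}e^{\mathrm i\theta},\qquad0\le\theta\le2\pi. \tag{5}
$$

*For the rule (2),*

$$
\alpha^\star=\min_{0<\theta\le\pi}\ \frac{2}{|1-\lambda_\theta|}\,\sin\frac{\pi/2-|\arg(1-\lambda_\theta)|}{2\tau+1}. \tag{6}
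$$

The region (5) is known in quantum information as the range of Bargmann invariants (Li & Tan, 2025; Pratapsi et al., 2025). For $h=1$, our extremal vectors are the qubit states used there. We rederive the region through an inequality that also applies to nonlinear local training.

**Theorem 4** *Let $h=1$, $K\ge2$, $\tau\ge1$ and $\alpha>\alpha^\star$. There are two strongly convex, $L$-smooth losses on $\mathbb R^5$ and a run of (2) that stays at distance one from the unique fixed point.*

**Theorem 5** *Let $h=1$, $K\ge50$, $\tau\ge1$ and $\alpha<\alpha^\star$. Then $\alpha$ is safe for (2), and*

$$
\sum_{t\ge0}\|R(\omega_t)\|^2\le C\sup_{t\le0}\|\omega_t-\omega^\star\|^2, \tag{7}
$$

*where $C$ does not depend on $N$, $d$ or the losses.*

Thus the mean squared residual over $T$ rounds is $O(1/T)$, with no bound on heterogeneity. The proof allows a different loss at each local step, provided the sequence is the same in every round. It therefore covers fixed mini-batch orders and devices that take fewer than $K$ steps.

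**– Analysis for General Server Rules.** We measure the local work per round by $W=Kh/(2-h)$.

**Theorem 6** *For every linear server rule $g$ there is $W_0(g)$ such that the following holds whenever $h\in(0,1]$ and $W\ge W_0(g)$. Every $\alpha<\alpha^\star$ is safe and satisfies (7). Every $\alpha>\alpha^\star$ admits a run as in Theorem 4. Moreover, $\alpha^\star\to1/\max D$ as $W\to\infty$.*

**Corollary 7** *For the rule (2) with fixed $\tau\ge1$, put $M=2\tau+1$. As $W\to\infty$,*

$$
\alpha^\star=\frac1M\left(1+(1+o(1))\Big(\frac{9(M^2-1)}{8M^2}\Big)^{1/3}\Big(\frac\pi W\Big)^{2/3}\right).
$$

All proofs are in the Appendix.

## 3. Evaluation

We evaluate the threshold numerically and report no training experiments.

*Table 1.* SPFL with $\tau=1$ and $h=1$. For $K\ge50$, $\alpha^\star$ is the exact threshold. For smaller $K$ it is an upper bound on safe steps.

| $K$ | 2 | 5 | 10 | 11 | 50 | 100 | 500 | $\infty$ |
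|---|---|---|---|---|---|---|---|---|
| Earlier guarantee | 0.500 | 0.400 | 0.367 | 0.364 | 0.340 | 0.337 | 0.334 | 1/3 |
| $\alpha^\star$ | 0.858 | 0.625 | 0.509 | 0.497 | 0.387 | 0.367 | 0.344 | 1/3 |

**Impact of $K$ on the speedup.** On a slow direction with $R(\omega)=\varepsilon\omega$, the rule (3) contracts by $1-\alpha\varepsilon+O(\varepsilon^2)$ per round. FedAvg has $\alpha=1$, and SPFL completes at most twice as many rounds in a given time. To first order, the speedup of a safe SPFL on such directions is therefore at most $2\alpha^\star$. The set $\mathcal B$ grows with $K$, so this ceiling is below one for all $K\ge11$. It tends to $2/3$. This concerns guarantees over all convex problems, and a particular problem may tolerate a larger step.

**Impact of the server rule.** Suppose a rule uses only updates at least $\tau$ rounds old. Then the Fourier coefficients of $D$ of order at most $\tau$ all equal one. Averaging $D$ against the Fejér kernel gives

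$$
\max D\ge\sum_{|l|\le\tau}\Big(1-\frac{|l|}{\tau+1}\Big)=\tau+1.
$$

By Theorem 6, the limiting threshold is at most $1/(\tau+1)$. This cancels the factor $\tau+1$ by which pipelining can shorten a round, whichever fixed momentum the server uses.

## 4. Conclusion

With many local steps, broadcasting before aggregating requires a server step near one third, and (6) gives the exact limit. For $2\le K\le49$ we prove that steps above (6) are unsafe, but not that all smaller steps are safe. We leave the boundary case $\alpha=\alpha^\star$ open and do not make $W_0(g)$ explicit. Stochastic gradients and asynchronous arrivals are outside our model.

## A. The spectral region

Write $n=K+1$, $m=1-h$ and $\sigma=h/(2-h)$. Complex inner products are linear in the first argument.

**Parameters.** For each $q\in[-1,1]$ we choose $\beta\in(\frac\pi{2K},\frac\pi K)$ and $\rho\ge1$ with $m\rho<1$. With $\phi=\arctan(q\tan\beta)$, they must satisfy

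$$
(1+m)\rho\cos\beta=(1+m\rho^2)\cos\phi,\qquad\sin((K+1)\beta)=m\rho^2\sin((K-1)\beta). \tag{8}
$$

We then define

$$
\psi=\pi+K\phi,\qquad\lambda=\rho^{-K}e^{\mathrm iK\phi}(\cos K\beta-\mathrm iq\sin K\beta),\qquad\nu_k=\rho^{2k-n}\Big(1+\mathrm i\frac{\tan\phi}\sigma\Big).
$$

*Case $h=1$, $K\ge2$.* Take $\beta=\pi/n$ and $\rho=\cos\phi/\cos\beta$. Then $\lambda=-(\cos\beta+\mathrm iq\sin\beta)^n$, which traces (5).

*Case of large $W$.* Put $\varepsilon=1/(Kh)$, $\beta=b\varepsilon h$, $\rho^2=1+\varepsilon^2hr$ and $S=\sin(b\varepsilon h)/(\varepsilon h)$. After squaring its first equation, (8) becomes

$$
\begin{aligned}
r(1+m-m^2\varepsilon^2r)&=(1+m)^2\rho^2(1-q^2)S^2,\\
(1-m\varepsilon^2r)\sin b\cos\beta&=-\varepsilon(1+m\rho^2)S\cos b.
\end{aligned}
$$

These equations are analytic in all variables, including at $h=0$. At $\varepsilon=0$ they have the nondegenerate solution $b=\pi$, $r=(1+m)\pi^2(1-q^2)$. The implicit function theorem gives an analytic solution for small $\varepsilon$, uniformly over $(h,q)\in[0,1]\times[-1,1]$. The second equation gives $b<\pi$ for $\varepsilon>0$. The first gives $r=(1+O(\varepsilon))(1+m)\pi^2(1-q^2)$. Hence, uniformly in $k$ and $h$,

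$$
\nu_k=1+O(\varepsilon),\qquad\lambda=-e^{\mathrm i\pi q}+O(\varepsilon)\qquad\text{in }C^2([-1,1]). \tag{9}
$$

In both cases $\lambda$ is analytic in $q$, equals $1$ at $q=\pm1$, and has an argument $\theta$ that increases strictly from $0$ to $2\pi$. For large $W$, the identity $|\lambda|^2=\rho^{-2K}(1-(1-q^2)\sin^2b)$ also gives

$$
1-|\lambda|^2=(1+O(\varepsilon))\,\theta(2\pi-\theta)/W. \tag{10}
$$

The lemmas below apply in both cases.

**Lemma 8 (Chain Inequality)** *For complex vectors $v_0,\dots,v_K$, put $d_k=v_{k-1}-v_k$ and $u_k=v_k-mv_{k-1}$. With $\kappa=\frac{(1+m)\sin\beta}{\cos\phi\sin K\beta}>0$,*

$$
\sum_{k=1}^K\operatorname{Re}\big[\nu_k\langle d_k,u_k\rangle\big]\le\kappa\operatorname{Re}\big\langle e^{-\mathrm i\psi}(\lambda v_0-v_K),v_0\big\rangle, \tag{11}
$$

$$
\sum_{k=1}^K\operatorname{Re}\langle d_k,u_k\rangle\le\frac h2\big(\|v_0\|^2-\|v_K\|^2\big). \tag{12}
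$$

**Proof:** With $c_k=\langle v_{k-1},v_k\rangle$, we have

$$
\langle d_k,u_k\rangle=c_k+m\bar c_k-\|v_k\|^2-m\|v_{k-1}\|^2. \tag{13}
$$

Using $2\operatorname{Re}c_k\le\|v_{k-1}\|^2+\|v_k\|^2$ and telescoping gives (12).

For (11), put $w_k=\rho^ke^{-\mathrm ik\phi}v_k$ and $s_k=\sin k\beta$. The left side, multiplied by $\rho^K\cos\phi/(1+m)$, equals

$$
\sum_{k=1}^K\Big(\operatorname{Re}\langle w_{k-1},w_k\rangle-a\|w_k\|^2-a'\|w_{k-1}\|^2\Big),\qquad a=\frac{\cos\phi}{(1+m)\rho},\quad a'=m\rho^2a.
$$

By (8), $a+a'=\cos\beta$, $a=s_{K-1}/(2s_K)$ and $a'=s_{K+1}/(2s_K)$.

Since $\cos\beta>\cos(\pi/K)$, the sum is strictly concave in $w_1,\dots,w_{K-1}$. Its maximizer solves $w_{k-1}+w_{k+1}=2\cos\beta\,w_k$, so $w_k=(s_{K-k}w_0+s_kw_K)/s_K$. The maximum is

$$
\tfrac12\operatorname{Re}\big(\langle w_0,w_1\rangle+\langle w_{K-1},w_K\rangle\big)-a\|w_K\|^2-a'\|w_0\|^2
=\frac{s_1}{s_K}\Big(\operatorname{Re}\langle w_K,w_0\rangle-\cos K\beta\,\|w_0\|^2\Big).
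$$

This gives (11), because $\operatorname{Re}(e^{-\mathrm i\psi}\lambda)=-\rho^{-K}\cos K\beta$. ∎

**Lemma 9 (Attainment)** *The set $\mathcal B$ is the closed region bounded by the curve $\lambda(q)$. It is strictly convex, and*

$$
\operatorname{Re}\big[e^{-\mathrm i\psi}(\lambda'-\lambda)\big]\le0\qquad\text{for all }\lambda'\in\mathcal B\text{ and all }q. \tag{14}
$$

*Every interior point is attained on $\mathbb C^2$ by matrices with spectra in the open interval $(m,1)$.*

**Proof:** If $v_k=A_kv_{k-1}$, then $\langle d_k,u_k\rangle=\langle(A_k-mI)(I-A_k)v_{k-1},v_{k-1}\rangle\ge0$. Thus (11) gives (14). Since $\operatorname{Re}(e^{-\mathrm i\psi}\lambda)>0$, no point $s\lambda$ with $s>1$ lies in $\mathcal B$.

For the converse, take

$$
v_k=\rho^{-k}e^{\mathrm ik\phi}\Big(\sqrt{\tfrac{1+q}2}\,e^{-\mathrm ik\beta},\ \sqrt{\tfrac{1-q}2}\,e^{\mathrm ik\beta}\Big).
$$

Then $\|v_k\|=\rho^{-k}$, $c_k=\rho^{1-2k}\cos\beta/\cos\phi$ and $\langle v_K,v_0\rangle=\lambda$. Equations (8) and (13) give $d_k\perp u_k$, and $m\rho<1$ gives $u_k\ne0$. Let $P_k$ be the orthogonal projection onto $\mathbb Cu_k$, and set $A_k=mI+hP_k$. From $hv_{k-1}=d_k+u_k$ we get $A_kv_{k-1}=v_k$. So $\lambda\in\mathcal B$.

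Now replace $A_k$ by $(1-\eta)A_k+\eta(1-h/2)I$ for $\eta\in[0,1]$. At $q=\pm1$ every $A_k$ fixes $v_0$, so the curve $q\mapsto\langle A_K\cdots A_1v_0,v_0\rangle$ remains closed under this deformation. At $\eta=1$ it is a single point. By invariance of the winding number, it passes through each interior point for some $\eta>0$, and then the spectra lie in $(m,1)$.

Thus $\mathcal B$ is the stated region and is the intersection of the half-planes (14). Its boundary contains no segment, since otherwise the whole analytic curve would lie on a line. ∎

**Proof of Proposition 3:** Only (6) remains. For the rule (2), put $M=2\tau+1$ and $x=M\xi/2$. Then

$$
\Lambda_\alpha-1=\frac2\alpha\sin(x/M)\,\mathrm ie^{\mathrm ix},\qquad D=\frac{\sin x}{\sin(x/M)}. \tag{15}
$$

Let $\ell(x)$ be the length of the chord of $\mathcal B$ from $1$ in direction $\mathrm ie^{\mathrm ix}$. Then

$$
\alpha^\star=\inf_{0<x\le M\pi/2}\ \frac{2\sin(x/M)}{\ell(x)}. \tag{16}
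$$

The function $\ell$ is continuous and $2\pi$-periodic, satisfies $\ell(\pi-x)=\ell(x)$, and vanishes outside $(\beta,\pi-\beta)$ modulo $2\pi$. The numerator is increasing, so the infimum is attained in $(\beta,\pi/2]$. The corresponding chords end at $\lambda_\theta$ with $0<\theta\le\pi$, and $x=\pi/2-|\arg(1-\lambda_\theta)|$. ∎

## B. Oscillation above the threshold

We prove Theorem 4 and the corresponding claim of Theorem 6.

Let $\alpha>\alpha^\star$. There are $\alpha'<\alpha$ and $\xi\in(0,\pi]$ with $\Lambda_{\alpha'}(\xi)\in\mathcal B$. The point $\Lambda=\Lambda_\alpha(\xi)$ lies strictly between $1$ and $\Lambda_{\alpha'}(\xi)$, so it is interior to $\mathcal B$. Lemma 9 gives $\Lambda=\langle Jv_0,v_0\rangle$ with $J=A_K\cdots A_1$, where each $H_k=I-A_k$ has spectrum in $(0,h)$.

Identify $\mathbb C^2$ with $\mathbb R^4$. We add a coordinate $y$ that counts the local steps. Choose a smooth path $H(\cdot)$ in the convex hull of the $H_k$, with bounded derivatives, that equals $H_k$ near $1-(1-h/2)^{k-1}$. Choose a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $(v,y)\in\mathbb R^4\times\mathbb R$, define

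$$
\gamma F^{(1)}(v,y)=\frac h4\big(\|v\|^2+(y-a_2)^2\big)+\frac12\chi_0\Big(\frac{\log\|v\|}{a_1}\Big)\,v^\top\Big(H(y/a_2)-\frac h2I\Big)v.
$$

Its Hessian is

$$
\operatorname{diag}\Big((1-\chi_0)\tfrac h2I+\chi_0H,\ \tfrac h2\Big)+O(1/a_1)+O_{a_1}(1/a_2),
$$

uniformly on $\mathbb R^5$. Taking first $a_1$ and then $a_2$ large makes $F^{(1)}$ strongly convex and $L$-smooth.

Start local training at $(v,0)$ with $\|v\|\le1$. By induction, the iterate after $k$ steps is

$$
\big(A_k\cdots A_1v,\ a_2(1-(1-h/2)^k)\big).
$$

Let $P$ be the orthogonal projection onto $\mathbb Cv_0$, and put $F^{(2)}(v,y)=F^{(1)}((2P-I)v,-y)$. For $v\in\mathbb Cv_0$ with $\|v\|\le1$, averaging the two devices gives

$$
\mathcal T(v,0)=(PJv,0)=(\Lambda v,0).
$$

The map $\mathcal T$ is a contraction, so $0$ is its unique fixed point. The sequence $\omega_t=(e^{\mathrm i\xi t}v_0,0)$ solves (3) and has norm one for all $t$. ∎

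## C. Convergence below the threshold

Call a sequence $(\omega_t)_{t\in\mathbb Z}$ *finite* if it equals $\omega^\star$ for all but finitely many $t$. It need not solve (3). For one device, let $v_{k,t}$ be the $k$-th local iterate from $\omega_t$ minus the $k$-th local iterate from $\omega^\star$. Define $d_{k,t}$ and $u_{k,t}$ as in Lemma 8. Hats denote Fourier transforms, $\hat v_k=\sum_tv_{k,t}z^{-t}$.

The next lemma combines the Zames–Falb inequality with a Pólya-type criterion.

**Lemma 10 (Multipliers)** *Let $\delta:[0,\pi]\to\mathbb C$ be continuous and piecewise $C^2$, with $\delta(0)=0$ and $\delta(\pi)$ real. Suppose that*

$$
\operatorname{TV}(\delta')+|\operatorname{Re}\delta'(0)|+|\operatorname{Re}\delta'(\pi)|\le1,
$$

*where $\operatorname{TV}$ is the total variation on $(0,\pi)$. Then, for every finite sequence and every $k$,*

$$
\int_0^\pi\operatorname{Re}\big[(|z-1|+\delta)\langle\hat d_k,\hat u_k\rangle\big]\,d\xi\ge0.
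$$

**Proof:** A convex $L$-smooth function satisfies (Nesterov, 2004, Theorem 2.1.5)

$$
F(y')\ge F(y)+\langle\nabla F(y),y'-y\rangle+\tfrac1{2L}\|\nabla F(y')-\nabla F(y)\|^2.
$$

With $V=F-\|\nabla F\|^2/(2L)$ and $p(y)=y-\nabla F(y)/L$, this reads

$$
V(y)-V(y')\le\langle\nabla F(y),p(y)-p(y')\rangle.
$$

Apply it to the inputs of local step $k$ at times $t$ and $t+j$, and sum over $t$. The differences of $V$ and of $p$ sum to zero. Up to additive constants, $d_{k,t}=\gamma\nabla F(y)$ and $u_{k,t}=hp(y)$. Hence

$$
\sum_t\langle d_{k,t},u_{k,t}-u_{k,t+j}\rangle\ge0\qquad\text{for all }j\in\mathbb Z. \tag{17}
$$

Extend $\delta$ by $\delta(-\xi)=\overline{\delta(\xi)}$. Its derivative has variation at most $2$ on the circle. For $j\ne0$, its $j$-th Fourier coefficient is therefore real and at most $1/(\pi j^2)$ in absolute value. The $j$-th coefficient of $|z-1|$ is $-4/(\pi(4j^2-1))$. Since $|z-1|+\delta$ vanishes at $\xi=0$, it equals $\sum_{j\ne0}a_j(1-z^{-j})$ with summable $a_j\ge0$. Parseval's identity and (17) finish the proof. ∎

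**Lemma 11 (Certificate)** *Let $\chi:[0,\pi]\to[0,1]$ and $q:\operatorname{supp}\chi\to[-1,1]$ be continuous, and evaluate $\lambda,\psi,\nu_k$ at $q(\xi)$. Suppose that, for some $c,C>0$:*

*(a) each $\delta_k=|z-1|\chi(\nu_k-1)$ satisfies the hypotheses of Lemma 10;*

*(b) on $\operatorname{supp}\chi$, we have $G\ne0$, $|\lambda-1|\le C|z-1|$ and $\operatorname{Re}[e^{-\mathrm i\psi}(\Lambda_\alpha-\lambda)]\ge c|z-1|$;*

*(c) on $\operatorname{supp}(1-\chi)$, we have $\xi\ne0$ and $\alpha D<1$.*

*Then every step in $(0,\alpha]$ is safe and satisfies (7).*

**Proof:** Write $R_t=R(\omega_t)$. Call a step *good* if $\sum_{t\ge0}\|R_t\|^2<\infty$ on every run.

*Step 1: small steps are good, and good steps are safe.* For a run with step $a$, put $\bar g_j=\sum_{l\ge j}g_l$ and define the virtual sequence $\zeta_t=\omega_t-a\sum_{j\ge1}\bar g_jR_{t-j}$. It satisfies $\zeta_{t+1}=\zeta_t-aR_t$. Since $\mathcal T$ is nonexpansive, $2\langle R_t,\omega_t-\omega^\star\rangle\ge\|R_t\|^2$. Thus

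$$
\|\zeta_{t+1}-\omega^\star\|^2\le\|\zeta_t-\omega^\star\|^2-(a-a^2)\|R_t\|^2+2a^2\sum_{j\ge1}|\bar g_j|\,\|R_t\|\,\|R_{t-j}\|.
$$

Summing shows that every $a<1/(1+2\sum_{j\ge1}|\bar g_j|)$ is good.

For any good step, the same inequality shows that $\|\zeta_t-\omega^\star\|$ converges for every fixed point $\omega^\star$. Also $\omega_t-\zeta_t\to0$ and $R_t\to0$. The run thus has a cluster point that is a fixed point, and it converges to that point.

*Step 2: a gain bound.* Fix a small good step $\alpha_0<\alpha$. For $a\in[\alpha_0,\alpha]$, define the defect of a sequence by

$$
e_t=\omega_{t+1}-\omega_t+a\sum_jg_jR_{t-j}.
$$

We claim that every finite sequence satisfies

$$
\|R\|_{\ell^2}\le C_1\|e\|_{\ell^2}, \tag{18}
$$

with $C_1$ independent of $a$, $N$, $d$ and the losses.

Let $X=\hat v_0$, and let $Y$ be the average of $\hat v_K$ over the devices, so that $\hat R=X-Y$. The multiplier in (a) is $|z-1|+\delta_k=|z-1|(\chi\nu_k+1-\chi)$. Sum Lemma 10 over $k$, apply (11) and (12), and average over the devices using convexity of the squared norm. This gives $\int_0^\pi Q\,d\xi\ge0$, where

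$$
Q=|z-1|\Big(\chi\kappa\operatorname{Re}\langle e^{-\mathrm i\psi}(\lambda X-Y),X\rangle+(1-\chi)\tfrac h2\big(\|X\|^2-\|Y\|^2\big)\Big).
$$

By the bound on $|\lambda-1|$, this is a Hermitian form in $U=(z-1)X$ and $\hat R$ with bounded scalar coefficients. Moreover $U=\hat e-aG\hat R$.

Evaluate the form at $\hat e=0$. Then $\|X\|^2-\|Y\|^2=(aD-1)\|\hat R\|^2$, and $Y=\Lambda_aX$ on $\operatorname{supp}\chi$. Taking $\lambda'=1$ in (14) and using (b) gives $\operatorname{Re}[e^{-\mathrm i\psi}(\Lambda_\alpha-1)]\ge0$. Hence the margin in (b) also holds for $a\le\alpha$, and

$$
Q\le-\Big(\chi\kappa c\,a^2|G|^2+(1-\chi)\tfrac h2|z-1|(1-aD)\Big)\|\hat R\|^2\le-c_1\|\hat R\|^2
$$

for some $c_1>0$, by compactness. For general $\hat e$ it follows that $Q\le-\frac{c_1}2\|\hat R\|^2+C_2\|\hat e\|^2$. Integrating proves (18).

The bound extends to sequences that equal $\omega^\star$ for $t<0$ and converge to a fixed point $\omega^\infty$. Stop such a sequence at time $T$, jump to $\omega^\infty$, and move to $\omega^\star$ in $T$ equal steps. The fixed-point set is convex, so $R$ vanishes along this segment. The defect from time $T$ on has norm at most

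$$
\|\omega_T-\omega^\infty\|+\frac{\|\omega^\infty-\omega^\star\|}{\sqrt T}+a\sum_{l\ge0}\|R_{T-l}\|\sum_{j\ge l}|g_j|,
$$

which tends to zero as $T\to\infty$.

*Step 3: continuation.* Let $a_1,a_2\in[\alpha_0,\alpha]$, with $a_1$ good and $C_1|a_2-a_1|\,\|g\|_{\ell^1}\le\frac12$. Take a run with step $a_2$, and switch to $a_1$ at time $T$. The resulting sequence converges and has square-summable residuals for $t\ge0$.

Replace its values at $t<0$ by $\omega^\star$. Let $\Delta=\sup_{t\le0}\|\omega_t-\omega^\star\|$ for the original history. Since $\|R(\omega)\|\le2\|\omega-\omega^\star\|$ and $g$ decays exponentially, the defect with respect to $a_2$ satisfies

$$
\|e\|_{\ell^2}\le C_3\Delta+|a_2-a_1|\,\|g\|_{\ell^1}\|R\|_{\ell^2},
$$

where $C_3$ depends only on $g$ and $\alpha$. By (18), $\|R\|_{\ell^2}\le2C_1C_3\Delta$. This holds for every $T$, so $a_2$ is good and satisfies (7). Finitely many repetitions cover $[\alpha_0,\alpha]$, and $\alpha_0$ can be arbitrarily small. ∎

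### Proof of Theorem 5

Here $h=1$, $K\ge50$, $\beta=\pi/n$ and $M\ge3$. We use the variable $x=M\xi/2$ from (15). Let $f(x)=M\sin(x/M)$, and define

$$
p(x)=\begin{cases}f(x),&0\le x\le1.2,\\ f(2.4-x),&1.2\le x\le2.4,\\0,&x\ge2.4,\end{cases}
\qquad\chi=p/f,\quad\chi(0)=1.
$$

On $[0,2.4]$, choose $q$ so that

$$
\psi=\max\{\beta,\psi_0(x)\},\qquad\psi_0(x)=x+\arctan\big(M\tan(x/M)\big).
$$

This is possible because $\psi$ ranges over $[\beta,2\pi-\beta]$ as $q$ varies, and $\psi_0(2.4)\le2.4+\arctan(3\tan0.8)<3.66$. The derivative

$$
\psi_0'=1+\big(\cos^2(x/M)+M^2\sin^2(x/M)\big)^{-1}
$$

decreases within $(1,2]$. We verify the conditions of Lemma 11.

*Condition (c).* By (5), $\mathcal B$ contains the disk about $0$ of radius

$$
\cos^n\beta\ge1-\frac{\pi^2}{2n}>0.903. \tag{19}
$$

For the step $1.25/M$ and $x=0.85$, the number $l=|\Lambda-1|=1.6f(0.85)$ lies in $[1.34,1.36]$. Then $|\Lambda|^2=1-l(2\sin0.85-l)<0.81$, so $\alpha^\star\le1.25/M$.

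For $1.2\le x\le\pi$,

$$
\frac DM\le\frac{\sin x}{3\sin(x/3)}=\frac{1+2\cos(2x/3)}3<0.798.
$$

For $x\ge\pi$, we have $D/M\le1/(3\sin(\pi/3))<0.4$. Thus $\alpha D<1$ for all $x\ge1.2$.

*Condition (b).* Where $\psi=\beta$, which includes a neighborhood of $0$, we have $\lambda=1$. The margin there is $|\Lambda_\alpha-1|\sin(\psi-x)$.

Where $\psi=\psi_0(x)>\beta$, write $\lambda-1=\ell(x')\,\mathrm ie^{\mathrm ix'}$ with $x'\in(0,\pi)$. By (16),

$$
\operatorname{Re}\big[e^{-\mathrm i\psi}(\lambda-1)\big]\le\frac2{\alpha^\star}\sin(x'/M)\max\{\sin(\psi-x'),0\}.
$$

As a function of $x'$, the right side is positive on a single interval and log-concave there. By the definition of $\psi_0$, it is stationary at $x'=x$, so that is its maximum. In both cases,

$$
\operatorname{Re}\big[e^{-\mathrm i\psi}(\Lambda_\alpha-\lambda)\big]\ge\Big(\frac1\alpha-\frac1{\alpha^\star}\Big)|z-1|\sin(\psi-x).
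$$

The continuous function $\psi-x$ takes values in $(0,\pi/2)$ on $[0,2.4]$. This proves the margin. The other requirements hold because $|G|=1$ and $\lambda=1$ near $0$.

*Condition (a).* Regard $\nu=\nu_k$ as a function of $\psi$, and put $j=2k-n$ and $y=\psi-\pi=K\phi$. Then

$$
\frac{d\log\nu}{d\psi}=\frac{(1-j)\tan\phi+\mathrm i}{K},\qquad\frac{d^2\log\nu}{d\psi^2}=\frac{(1-j)\sec^2\phi}{K^2}.
$$

We have $|1-j|\le K$, $K|\tan\phi|\le1.002|y|$, $\sec^2\phi\le1.004$ and $y\in[-\pi,0.52]$. By (19), $|\nu|\le1.11$, $|\operatorname{Re}\nu-1|\le5.48/K$ and $|\operatorname{Im}\nu|\le3.49/K$. Therefore

$$
|\nu-1|\le\frac{6.5}K,\qquad|\nu_\psi|\le\frac{1.12\sqrt{1+y^2}}K\le\frac{3.7}K,\qquad|\nu_{\psi\psi}|\le\frac{1.4}K.
$$

Now $d\delta_k/d\xi=\frac d{dx}[p(\nu-1)]$. The function $p$ satisfies $|p'|\le1$, $\operatorname{TV}(p')=3$, $p\le1.2$ and $\int p\,dx\le1.44$. The derivative $\psi'$ has one jump, of size at most $2$, at a point where $p\le\beta$. Its remaining variation is at most $1$. The product rule gives

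$$
\begin{aligned}
\operatorname{TV}(\delta_k')&\le\int|\nu-1|\,|dp'|+2\int|\nu_\psi|\,d\psi+\int p\,\psi'^2|\nu_{\psi\psi}|\,dx+\int p\,|\nu_\psi|\,|d\psi'|\\
&\le\frac1K\Big(3(6.5)+2.24\int_{-\pi}^{0.52}\sqrt{1+y^2}\,dy+1.44(4)(1.4)+3.7(1.2+2\beta)\Big)\\
&\le\frac{19.5+15+8.1+4.9}{K}<1.
\end{aligned}
$$

Finally, $\operatorname{Re}\delta_k'(0)=0$ because $\rho=1$ there, and $\delta_k$ vanishes near $\pi$. Lemma 11 applies. ∎

### Proof of Theorem 6

Let $D_{\max}=\max D$. It is at least $1$, because $D$ has mean one. The set $\mathcal B$ lies in the closed unit disk. By (9), it contains any smaller concentric disk once $W$ is large. So (4) gives $\alpha^\star\ge1/D_{\max}$ and $\alpha^\star\to1/D_{\max}$. We may assume that $\alpha^\star<2/D_{\max}$ and that $\mathcal B$ contains the disk of radius $1/2$.

Appendix B handles $\alpha>\alpha^\star$. For convergence it suffices to treat $\alpha\in[\alpha^\star/2,\alpha^\star)$.

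Choose $\xi_0>0$ so that $G\ne0$ and $\operatorname{Im}[(z-1)/G]>0$ on $(0,\xi_0)$. Choose a smooth $\chi$ supported in $[0,\xi_0)\cup\{D>0\}$ that equals $1$ near $0$ and on $\{D\ge D_{\max}/2\}$. These choices depend only on $g$, and they give condition (c).

On $\operatorname{supp}\chi\setminus\{0\}$, the point $\Lambda_\alpha$ lies outside $\mathcal B$ and has positive imaginary part or real part below one. It therefore avoids $[0,\infty)$ and has modulus at least $1/2$. Define $q(\xi)$ by

$$
\arg\lambda(q)=\arg\Lambda_\alpha(\xi)\in(0,2\pi),\qquad q(0)=-1.
$$

By (9), the first two derivatives of $q$ are bounded in terms of $g$ alone, and so $\|\delta_k\|_{C^2}=O_g(1/W)$. If $\chi(\pi)>0$, then $\Lambda_\alpha(\pi)$ is negative, so $q(\pi)=0$ and $\delta_k(\pi)$ is real. This gives (a) for $W\ge W_0(g)$.

For $\xi>0$ we have $\Lambda_\alpha=s\lambda$ with $s>1$. Hence the margin in (b) is $(s-1)\rho^{-K}|\cos K\beta|>0$.

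Near $\xi=0$ we have $q+1=O(\xi)$, so $|\lambda-1|=O(\xi)$. By (14), $e^{\mathrm i\psi}$ is normal to the curve at $\lambda$. Taylor's formula then gives $\operatorname{Re}[e^{-\mathrm i\psi}(\lambda-1)]=O(\xi^2)$. Since $\Lambda_\alpha=1+\mathrm i\xi/\alpha+O(\xi^2)$, the margin is

$$
\frac\xi\alpha\sin K\beta+O(\xi^2),
$$

where $\sin K\beta>0$. Compactness gives (b), and Lemma 11 applies. ∎

### Proof of Corollary 7

By Theorem 6, it suffices to consider $\alpha=(1+s)/M$ with $s\to0$. If $\Lambda_\alpha\in\mathcal B$, then $\alpha D\ge1$ by (4). Since $D$ attains its maximum $M$ only at $0$, this forces $x\to0$. In this limit,

$$
|\Lambda_\alpha-1|\sim\arg\Lambda_\alpha\sim2x,\qquad\frac DM=1-(1+o(1))\frac{1-M^{-2}}6x^2.
$$

Comparing (4) with (10), the condition $\Lambda_\alpha\in\mathcal B$ becomes

$$
s\ge(1+o(1))\Big(\frac{1-M^{-2}}6x^2+\frac\pi{Wx}\Big).
$$

The bracket is smallest at $x^3=3\pi/((1-M^{-2})W)$, where it equals $\big(\frac98(1-M^{-2})\big)^{1/3}(\pi/W)^{2/3}$. ∎
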